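# The Cost of Silence: No Message-Efficient Synchronizer for Asynchronous GNNs with Short Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many messages a GNN with Asynchronous Communication (GwAC) needs when delays are uneven. Nodes in GwAC can only broadcast to all their neighbors. On point-to-point links, synchronizers remove timing assumptions from event-driven algorithms with polylogarithmic overhead. We show that this is impossible for short broadcasts. We construct a function on two families of graphs with $n$ nodes, $m$ edges, and maximum degree $\Delta$. If messages have $b$ bits, with $C\log n\le b\le\Delta$ for a constant $C$, and an adaptive adversary picks delays in $[1,\rho]$, the optimal number of messages is

$$\Theta\Big(m\Big(1+\min\Big\{\frac{\rho}{\log n},\ \frac{\Delta}{b}\Big\}\Big)\Big).$$

The lower bound allows identifiers, known topology, unbounded states, shared randomness, and error $1/3$. With $O(\log n)$-bit messages, moving from uniform to arbitrary delays can therefore cost a factor $\Omega(n/\log n)$ when features have $O(n)$ bits. It can cost a factor $\Omega(\sqrt{n/\log n})$ already on trees of depth two with $O(\log n)$-bit features.

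## 1 Introduction

Faber and Wattenhofer [6] proposed GwAC, a framework for Graph Neural Networks (GNNs) in which nodes react to individual messages. One motivation is that idle nodes can stay silent. Their Lemma 6 moves a piece of information across any distance with $O(m)$ messages, whatever the delays are. Their simulation of general GNNs also tolerates uneven delays, but it makes every node speak in every layer. It is natural to hope for both advantages at once: a simulation that tolerates uneven delays and pays only for the messages that carry something.

We show that this hope fails for short messages. Consider a hub that sends a query to many neighbors, of which only a few have an answer. With uniform delays, the hub waits briefly and knows that it has heard everything. With uneven delays, a silent neighbor might just be slow. The hub could (i) ask every neighbor for a confirmation, but each confirmation is a broadcast and costs the degree of its sender. It could (ii) continue speculatively and repair the result when a late answer arrives. Or it could (iii) collect data in advance. We construct a task for which no strategy, including any mix of these, is cheap.

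We summarize our contributions as follows:

- We determine the message complexity of this task up to constant factors, for every delay ratio $\rho$ and every message size $b$ between $C\log n$ and $\Delta$ (Theorem 1). The lower bound holds for randomized models with identifiers that need not detect termination. Its adversary is adaptive, but holds back only one node at a time.
- We conclude that every synchronizer for broadcasts of $O(\log n)$ bits has worst-case message overhead $\Omega(n/\log n)$ (Corollary 1). For point-to-point links, the overhead is polylogarithmic [7].
- We show that a synchronous GNN of constant embedding size solves the task on trees, with $L=\Theta(\sqrt{n/\log n})$ layers and at most $5m$ nonzero messages. With $O(\log n)$-bit messages and arbitrary delays, GwAC needs $\Omega(Lm)$ messages, as if it had to send all the zeros (Corollary 2).

## 2 Related Work

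**Synchronizers.** The simulation in [6] follows the $\alpha$ synchronizer of Awerbuch [1]. Awerbuch and Peleg [2] introduced synchronizers with polylogarithmic overhead. Ghaffari and Trygub [7] deterministically convert an event-driven synchronous algorithm with $M$ messages into an asynchronous one with $(M+m)\operatorname{polylog}n$ messages. These results use point-to-point links and identifiers. Replacing each message by an addressed broadcast loses a factor of at most $\Delta$. We show that a factor $\Delta/\log n$ is unavoidable. Ghaffari and Trygub also observe that earlier synchronizers have a large overhead on algorithms that count rounds. Our bound applies to every synchronizer and to an event-driven algorithm.

**The cost of silence.** The closest lower bounds concern $k$ players who take turns writing on a blackboard. Braverman and Oshman [3] separate information from communication in this model. Kol, Oshman, and Sadeh [10] show that compressing protocols with information cost $I$ can require $\tilde\Omega(Ik)$ bits. Our gap has a similar origin, but their bounds do not directly apply. In GwAC, any node may volunteer a message, and a model may revise its output without ever learning that it is done. Earlier studies of silence include Chandy and Misra [4] on termination detection and Impagliazzo and Williams [9] on synchronized clocks.

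**Lower bounds for GNNs.** Loukas [11] uses communication complexity to bound the depth and width of synchronous GNNs. We bound the additional messages that uneven delays force on a task that is cheap under synchrony.

**Techniques.** We reveal parts of the input once they become predictable and pay for this with an entropy potential. This idea comes from lifting theorems [8] and their use for pointer chasing [12]. Lemma 8 is a variant of the standard analysis of the inner-product extractor [5]. Measuring time by bouncing messages is known from the Theta-Model [13].

## 3 GwAC with Uneven Delays

Let us first fix the model. A start message wakes one designated node. A node that receives a message updates its state and may broadcast a $b$-bit message to all its neighbors. Nodes have no clocks. As in [6], we count deliveries, so a broadcast costs the degree of its sender. We do not count the start message.

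**Definition 1 (Delay ratio)** *A scheduler with ratio $\rho\in[1,\infty]$ delivers every message after a finite delay in $[1,\rho]$ and orders simultaneous deliveries. It decides adaptively, knowing the input, the shared random bits, and the execution so far.*

The queue in Algorithm 2 of [6] is a scheduler with $\rho=1$.

**Definition 2 (Budget)** *A run with budget $M$ stops after $M$ deliveries, or earlier if no message is pending. The output is then read from the state of the starting node. A model computes $f$ with budget $M$ if, for every input and every scheduler with ratio $\rho$, the output equals $f$ with probability at least $2/3$.*

Nodes have identifiers, know the graph, and have unbounded states and arbitrary update functions. For the lower bound, they may also use private and shared random bits, see the sender of each message, and emit any finite number of broadcasts at once. Our upper bounds are deterministic and emit at most one broadcast per received message, as in [6].

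### 3.1 The Hard Function

Let $p$ be a large prime and $\mathbb F$ the field with $p$ elements. Set $r=21$ and $k=\lceil16p\ln p\rceil$. There are $k$ *players*. For each $t\in\{1,\dots,p\}$, player $i$ owns a *record*

$$X_{i,t}=(u_{i,t},v_{i,t},s_{i,t})\in(\mathbb F^r)^3 .$$

The records with index $t$ form *row* $t$. We identify row indices with the elements of $\mathbb F$.

We start with the *query* $q_1=(1,0,\dots,0)$, the *address* $a_1=0$, and the *active* players $A_1=\{1,\dots,k\}$. For $t=1,\dots,p$, we set

$$
\begin{aligned}
S_t&=\{i\in A_t:\langle u_{i,t},q_t\rangle=1\}, & A_{t+1}&=A_t\setminus S_t,\\
q_{t+1}&=q_t+\sum_{i\in S_t}s_{i,t}, & a_{t+1}&=a_t+\sum_{i\in S_t}\langle v_{i,t},q_t\rangle .
\end{aligned}
$$

The players in $S_t$ *respond* in row $t$. Each player responds at most once. The result is a *poll* of all players at the final address $a=a_{p+1}$:

$$f(X)=\sum_{i=1}^k s_{i,a}.$$

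We place this function on two graphs.

**The tree $T_p$.** One *hub* is adjacent to all players. Player $i$ has $p$ leaves, and its $t$-th leaf has the feature $(t,X_{i,t})$. Features have $O(\log n)$ bits and $\Delta=\Theta(\sqrt{n\log n})$.

**The complete bipartite graph $K_{k,k}$.** Each of $k$ hubs is adjacent to all players. There are no leaves, and each player has its records as its feature. Features have $O(n)$ bits and $\Delta=n/2$.

In both graphs, the first hub is the starting node. Let $\delta\in\{p+1,k\}$ be the degree of a player. Then

$$m=k\delta,\qquad \Delta=k=\Theta(p\log n),\qquad \log n=\Theta(\log p).$$

### 3.2 Upper Bounds

Throughout, $C\log n\le b\le\Delta$ for a sufficiently large constant $C$. Both protocols begin with a loading phase. The hub wakes the players, each player collects its records from its leaves (if any) and reports that it is ready, and the hub waits for $k$ reports. This costs $O(m)$ messages. Here and in the two proofs below, "the hub" is the first hub.

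**Lemma 1 (Timeouts)** *For $\rho<\infty$, GwAC computes $f$ with budget $O(m+m\rho/\log n)$.*

**Proof 1** For each $t$, the hub broadcasts $(t,q_t)$. Every $i\in S_t$ answers with $s_{i,t}$ and $\langle v_{i,t},q_t\rangle$. On receiving the query, player 1 also bounces a message $\lceil\rho\rceil$ times off a fixed partner and then broadcasts `timeout`. The partner is one of its leaves in $T_p$ and the second hub in $K_{k,k}$. If player 1 responds, its answer is part of the first bounce.

All answers reach the hub within time $2\rho$ of the query. The timeout needs at least $2\lceil\rho\rceil+2$. On the timeout, the hub therefore knows $q_{t+1}$ and $a_{t+1}$. At the end it broadcasts $a$ and adds up the $k$ replies.

Queries cost $pk\le m$, answers cost at most $m$, and the poll costs $O(m)$. Timers cost $O(p\rho\delta)=O(m\rho/\log n)$. ∎

**Lemma 2 (Upload)** *For every $\rho$, GwAC computes $f$ with budget $O(m\Delta/b)$.*

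**Proof 2** Each player cuts its $O(p\log p)=O(\Delta)$ bits into $O(\Delta/b)$ pieces and labels them with its identifier. The hub requests the pieces in order and waits for $k$ replies to each request. Each request costs $O(m)$ including the replies. The hub then evaluates $f$. ∎

## 4 The Lower Bound

We now show that the better of these two protocols is optimal. Fix a model that computes $f$ with budget $M$. We draw all records independently and uniformly from their $D=p^{3r}$ possible values. Asymptotic statements refer to $p\to\infty$ and are uniform in $b$, $\rho$, and the model.

### 4.1 Rounds and Questions

The scheduler first delivers the initial broadcasts of the starting node. It then works in *rounds* of two time units. At most one player is *frozen*. This player receives messages, but its own broadcasts are held back.

In the first half of a round, the scheduler *serves* all pending broadcasts of unfrozen players. It delivers each of them to the hubs and then to the sender's leaves. In the second half, it delivers all broadcasts that this triggered at hubs and leaves. Both halves are ordered by sender and then by order of emission. A round takes place only if it serves at least one broadcast. Counting one that the budget may cut short, a run serves at most

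$$B=M/\delta+1$$

broadcasts.

Let $\omega_i$ consist of the records of player $i$ and the private random bits of $i$ and its leaves. We write $\omega_{-i}$ for all the others. The scheduler learns about $\omega=(\omega_1,\dots,\omega_k)$ through questions. Let $R$ be the set of all $\omega$ consistent with the answers so far. Conditioning on $R$ always includes conditioning on the shared random bits, the random bits of the hubs, and the scheduler's past choices.

Every record starts as *unknown*. There are four kinds of questions.

- `NEXT` asks for the next broadcast to serve in the current round. The answer is "none", or it gives the sender, the content, and the number of leaf broadcasts this triggers, capped at $M$.
- `WHO` asks for $S_t$, at a time when $R$ determines $q_t$ and $A_t$.
- `OPEN` asks for the value of an unknown record, which becomes *known*.
- `TEST` is possible for an unknown record of an unfrozen player and a value $x$ with $\Pr[X_{i,t}=x\mid R]>p/D$. It asks whether $X_{i,t}=x$. If so, the record becomes known and we call it *leaked*.

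The answers to `NEXT` determine everything the hubs do and the moment the budget runs out. Given these answers, the states of player $i$ and its leaves are functions of $\omega_i$. Hence every answer is a conjunction of conditions on individual $\omega_i$. By induction, $R$ is a product $R_1\times\dots\times R_k$, and **the $\omega_i$ are independent given $R$**.

### 4.2 The Scheduler

Call $q\in\mathbb F^r$ *biased* for a random record $(u,v,s)$ if $(\langle u,q\rangle,\langle v,q\rangle,s)$ has total variation distance more than $p^{-2}$ from $(U,U',s)$. Here $U$ and $U'$ are uniform in $\mathbb F$ and independent of each other and of $s$. Let

$$w=\min\{\lfloor k/8\rfloor,\ \lfloor(\rho-1)/2\rfloor\}.$$

**Algorithm 1: The scheduler.** Start with $t=1$ and nobody frozen. Repeat the following *stage*.

1. **Clean.** Stop if $t>p$. Ask `TEST` until no test is possible. If row $t$ now has more than $k/12$ leaked records, *skip* it: open its unknown records except that of the frozen player, increase $t$, and redo this step. Otherwise, call a query *bad* if, given $R$, it is biased for some unknown record in row $t$ of an unfrozen player.
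2. **Release.** If a player is frozen, open the record with which it responded and unfreeze it.
3. **Check.** *Fail* if $|A_t|<k/3$ or $q_t$ is bad. Let $F$ be the set of players in $A_t$ whose record in row $t$ is unknown.
4. **Freeze.** Ask `WHO`. *Fail* if $S_t\cap F=\emptyset$. Freeze a uniformly random $j\in S_t\cap F$. Open the unknown records in row $t$ of the other players in $S_t$.
5. **Run.** Execute $w$ rounds using `NEXT`. End early if the budget is used up or no unfrozen player has a pending broadcast. Increase $t$.

After stopping or failing, the scheduler executes rounds with nobody frozen and asks no more questions. If the run ends earlier, we still continue Algorithm 1 for the analysis, with empty Run steps.

Let us check that this is well defined. Clean terminates because every test makes a record known or excludes one of its values. After Release, $R$ determines $q_t$, $a_t$, and $A_t$. Indeed, the released player is inactive in the skipped rows, and all other records in those rows are known. The known records in row $t$ are exactly its leaked ones, so $|F|\ge k/3-k/12=k/4$ after a successful Check.

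A player responds at most once and is therefore frozen for at most $w$ rounds. All delays lie between $1$ and $2w+1\le\rho$. Finally, **$R_j$ does not change while $j$ is frozen**.

### 4.3 Theoretical Analysis

Let $\beta=k2^bp^4+1$, so that $\ln\beta=\Theta(b)$. In Lemmas 3 to 6 we assume

$$M<p^4\qquad\text{and}\qquad B\le10^{-7}\,\frac{kp\ln p}{\ln\beta}.\tag{1}$$

Then `NEXT` has at most $\beta$ answers. Let $\gamma=10^{-4}$. Appendix A contains the proofs of all four lemmas.

**Lemma 3 (Leaks)** *With probability at least $0.99$, at most $\gamma kp$ records leak.*

The idea is that each leak consumes about $\ln p$ units of information, and each served broadcast supplies only $O(b)$.

Call stage $\ell$ *ready* if it passes Check and at most $\gamma kp$ records have leaked by then.

**Lemma 4 (Progress)** *Each stage $\ell\le p/2$ is ready with probability at least $0.99-o(1)$.*

The idea is that the frozen player hides the next query. The model cannot prepare for that query, even if it has learned entire rows in between.

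The *free run* of a ready stage continues right after Check with nobody frozen, until the run stops. Call the stage *expensive* if it is ready and its free run serves at least $k/4$ different players.

**Lemma 5 (Poll)** *Each stage $\ell\le p/2$ is expensive with probability at least $0.6$.*

The idea is that every Release makes the final address unpredictable again. The scheduler might never freeze anyone else, so the model has to be prepared to finish a new poll.

**Lemma 6 (Cost of a stage)** *For each $\ell\le p/2$, with probability at least $1/960$, Algorithm 1 reaches the Run step of stage $\ell$ and serves at least $w$ broadcasts in it.*

The idea is that freezing a random responder often leaves the beginning of the free run unchanged.

**Theorem 1** *Let $C\log n\le b\le\Delta$ and $1\le\rho\le\infty$. On both $T_p$ and $K_{k,k}$, the smallest budget with which GwAC computes $f$, using $b$-bit messages against adaptive schedulers with ratio $\rho$, is*

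$$\Theta\Big(m\Big(1+\min\Big\{\frac{\rho}{\log n},\ \frac{\Delta}{b}\Big\}\Big)\Big).$$

**Proof 3** Lemmas 1 and 2 give the upper bound. The claimed expression is $O(m\Delta/b)=o(p^4)$, so for the lower bound we may assume $M<p^4$. If the second condition in (1) fails, then $B=\Omega(k\Delta/b)$ and $M=\delta(B-1)=\Omega(m\Delta/b)$, which suffices.

Otherwise (1) holds. Lemma 5 gives $B\ge k/4$. Summing Lemma 6 over the stages gives $B\ge\lfloor p/2\rfloor w/960$. For $\rho\ge3$ we have $w=\Omega(\min\{\rho,k\})$, and for $\rho<3$ we have $p\rho\le k$. Hence $B=\Omega(k+p\min\{\rho,k\})$ and

$$M=\Omega\big(m(1+\min\{\rho/\log n,\ p\})\big).$$

The claim follows since $p=\Theta(\Delta/\log n)=\Omega(\Delta/b)$. ∎

## 5 Asynchronous versus Synchronous

A *synchronizer with overhead $\lambda(n)$* turns any model that computes a function with budget $M$ for $\rho=1$ into one that computes it with budget $\lambda(n)(M+m)$ for $\rho=\infty$. Comparing Theorem 1 at these two ratios gives:

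**Corollary 1 (Synchronizers)** *Every synchronizer for GwAC models with $O(\log n)$-bit messages that keeps messages at $O(\log n)$ bits has overhead $\Omega(n/\log n)$. This holds already for $O(n)$-bit features. On trees of depth two with $O(\log n)$-bit features, the overhead is $\Omega(\sqrt{n/\log n})$.*

Broadcast is essential for this gap. If players could address the first hub alone, all of them could confirm every query at a total cost of $pk\le m$.

We now return to GNN layers. Under sum aggregation, a zero message has the same effect as no message.

**Lemma 7** *On $T_p$, a synchronous GNN with sum aggregation computes $f$ in $L=2p+4$ layers. Its embeddings have a constant number of $O(\log n)$-bit entries, and it delivers at most $5m$ nonzero messages on every input.*

We give the construction in Appendix B. The leaves stream their records through the players, so no node needs a large state. Since $L=\Theta(\Delta/\log n)$, Theorem 1 yields:

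**Corollary 2 (Zero messages)** *Every GwAC model with $O(\log n)$-bit messages that simulates this GNN under arbitrary delays needs $\Omega(Lm)$ messages. This holds even with identifiers, randomness, and error $1/3$, and even if only the hub's final embedding is required.*

The simulation in [6] uses $O(Lm)$ pulses and acknowledgments. On this GNN, that order cannot be improved, although only an $O(1/L)$ fraction of the synchronous messages is nonzero.

## 6 Conclusion, Limitations, and Future Work

We presented a task whose message complexity in GwAC grows linearly with the delay ratio once this ratio exceeds $\log n$, until it reaches the cost of uploading the entire input. With short messages, GwAC cannot in general combine the savings from silent nodes with tolerance of arbitrary delays.

Our task is synthetic, and our scheduler is adaptive. The lower bound does not cover independent random delays, and it leaves the $O(m)$ protocol of [6] for forwarding information untouched. Theorem 1 is tight for our function, but we do not give a general synchronizer for finite $\rho$. An interesting question is whether overhead $\rho\operatorname{polylog}n$ is always achievable. Another is whether the lower bound survives when all delays are fixed before the run.

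## References

[1] Awerbuch, B.: Complexity of network synchronization. Journal of the ACM (1985)

[2] Awerbuch, B., Peleg, D.: Network synchronization with polylogarithmic overhead. In: FOCS (1990)

[3] Braverman, M., Oshman, R.: On information complexity in the broadcast model. In: PODC (2015)

[4] Chandy, K.M., Misra, J.: How processes learn. Distributed Computing (1986)

[5] Chor, B., Goldreich, O.: Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM Journal on Computing (1988)

[6] Faber, L., Wattenhofer, R.: GwAC: GNNs with asynchronous communication. In: Learning on Graphs Conference (2023)

[7] Ghaffari, M., Trygub, A.: A near-optimal deterministic distributed synchronizer. In: PODC (2023), arXiv:2305.06452

[8] Göös, M., Pitassi, T., Watson, T.: Query-to-communication lifting for BPP. In: FOCS (2017)

[9] Impagliazzo, R., Williams, R.: Communication complexity with synchronized clocks. In: CCC (2010)

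[10] Kol, G., Oshman, R., Sadeh, D.: Interactive compression for multi-party protocols. In: DISC (2017)

[11] Loukas, A.: What graph neural networks cannot learn: depth vs width. In: ICLR (2020)

[12] Mao, X., Yang, G., Zhang, J.: Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing. In: ITCS (2025)

[13] Widder, J., Schmid, U.: The Theta-Model: achieving synchrony without clocks. Distributed Computing (2009)

## A Lower Bound Proofs

### A.1 Proof for Lemma 3

**Proof 4** Let $K$ be the number of known records and define

$$\Phi=\ln\frac1{\Pr[R]}-K\ln D,$$

where $\Pr[R]$ refers to the prior distribution of $\omega$. Initially $\Phi=0$. Since $R$ fixes $K$ independent uniform records, we always have $\Phi\ge0$. We bound the expected change of $\Phi$ for each kind of question, given $R$.

- `NEXT` adds the entropy of its answer, which is at most $\ln\beta$. It is asked at most $2B+p$ times: once per served broadcast, once at the end of each round, and at most once more per stage.
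- `WHO` adds the entropy of $S_t$. We have $\sum_{S\subseteq\{1,\dots,k\}}(k+1)^{-|S|-1}\le e/(k+1)\le1$. By Gibbs' inequality, the entropy is at most $\mathbb E[|S_t|+1\mid R]\ln(k+1)$. The sets $S_t$ are disjoint, so the expected total is at most $(k+p)\ln(k+1)$.
- `OPEN` adds an entropy of at most $\ln D$ and subtracts $\ln D$.
- `TEST` with success probability $\pi>p/D$ adds
$$\pi\ln\frac1{\pi D}+(1-\pi)\ln\frac1{1-\pi}\le-\pi(\ln p-1).$$

The number of questions is bounded. Summing over them, the number $\Lambda$ of leaked records satisfies

$$(\ln p-1)\,\mathbb E[\Lambda]\le(2B+p)\ln\beta+(k+p)\ln(k+1).$$

Since $b\le k$, we have $p\ln\beta=O(kp)$. By (1), the right side is at most $(2\cdot10^{-7}+o(1))kp\ln p$. Hence $\mathbb E[\Lambda]\le10^{-6}kp$ for large $p$, and Markov's inequality gives the claim. ∎

### A.2 Proof for Lemma 4

We first need two additional lemmas.

**Lemma 8** *Let $(u,v,s)$ be a random record that takes each value with probability at most $p/D$. Then at most $p^7$ queries are biased for it. If $q$ is not biased and $Q$ is the event $\langle u,q\rangle=1$, then:*

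*(a) $1/(2p)\le\Pr[Q]\le2/p$;*

*(b) $\Pr[s=\sigma\mid Q]\le2p^{2-r}$ for every $\sigma\in\mathbb F^r$;*

*(c) $\Pr[\langle v,q\rangle\in H_s\mid Q]\le2(h+1)/p$ for every family of sets $H_\sigma\subseteq\mathbb F$ of size at most $h$.*

**Proof 5** For $c\in\mathbb F^2\setminus\{0\}$, let $Y_c=c_1u+c_2v$ and

$$\varphi_{c,\sigma}(q)=\mathbb E\big[\zeta^{\langle Y_c,q\rangle}\mid s=\sigma\big],$$

where $\zeta$ is a primitive $p$-th root of unity. Each value of $Y_c$ arises from $p^r$ pairs $(u,v)$, so $\Pr[Y_c=y,s=\sigma]\le p^{1-2r}$. Parseval's identity gives

$$\mathbb E_\sigma\sum_q|\varphi_{c,\sigma}(q)|^2=p^r\sum_{\sigma,y}\Pr[Y_c=y,s=\sigma]\,\Pr[Y_c=y\mid s=\sigma]\le p^r\cdot p^{1-2r}\cdot p^r=p,$$

where $\sigma$ follows the distribution of $s$.

Let $d(q)$ be the distance in the definition of bias. Cauchy–Schwarz and Parseval on $\mathbb F^2$ give $d(q)^2\le\mathbb E_\sigma\sum_{c\ne0}|\varphi_{c,\sigma}(q)|^2$. Thus $\sum_qd(q)^2\le p^3$, and at most $p^7$ queries have $d(q)>p^{-2}$.

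If $q$ is not biased, then $|\Pr[Q]-1/p|\le p^{-2}$, which gives (a). Moreover, $\Pr[s=\sigma]\le p^{1-r}$ and $\Pr[Q,\ \langle v,q\rangle\in H_s]\le h/p^2+p^{-2}$. Dividing by $\Pr[Q]$ gives (b) and (c). ∎

For $1\le t'\le t\le p$, let $\Psi_{t',t}(q)$ be the query at row $t$ if we restart the recursion of Section 3.1 at row $t'$ with query $q$ and the true active set $A_{t'}$. Call this map *spread* if at most $p^{r+4}$ ordered pairs $(q,q')$, including equal ones, have the same image.

**Lemma 9** *With probability $1-o(1)$, all maps $\Psi_{t',t}$ are spread and $|A_{p+1}|\ge k/3$.*

**Proof 6** The set $A_{t'}$ depends only on rows before $t'$. Follow the recursions for two queries $q\ne q'$. Consider a row at which their current queries still differ, and condition on the earlier rows and on the vectors $u$ in this row. If both recursions have the same responders, the difference of their queries stays the same. Otherwise, some vector $s$ occurs in exactly one of the two sums, and the new difference is uniform.

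The two queries therefore ever meet with probability at most $p\cdot p^{-r}$. The expected number of pairs with the same image is at most $p^r+p^{r+1}\le2p^{r+1}$. By Markov's inequality and a union bound over at most $p^2$ maps, all are spread with probability at least $1-2/p$.

Given the earlier rows, active players respond independently, each with probability at most $1/p$. So $|A_{p+1}|$ stochastically dominates a binomial variable with $k$ trials and success probability $(1-1/p)^p\to1/e>1/3$. ∎

Now we can prove Lemma 4.

**Proof 7** We show that Algorithm 1 fails with probability $o(1)$. Lemma 9 covers the condition $|A_t|<k/3$. After a successful Check, the players in $F$ respond independently with probability at least $1/(2p)$, by Lemma 8(a). So Freeze fails with probability at most $e^{-k/(8p)}\le p^{-2}$ per stage.

It remains to consider bad queries. In the first stage, all records are uniform and $q_1\ne0$, so $q_1$ is not bad. Consider the end of Clean in a later stage. Let $j$ be the frozen player and $t'$ the row in which it responded. No test is possible, so by Lemma 8 there are at most $kp^7\le p^9$ bad queries.

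At this time, $R$ determines the map $\Psi=\Psi_{t'+1,t}$, since the rows in between are known except for the records of the inactive player $j$. We have

$$q_t=\Psi(z+s_{j,t'})$$

for a vector $z$ that $R$ determines. If $\Psi$ is spread, Cauchy–Schwarz shows that the bad queries have at most $\sqrt{p^9\cdot p^{r+4}}=p^{17}$ preimages.

The record $X_{j,t'}$ satisfied the hypothesis of Lemma 8 just before `WHO` in the previous stage, and $q_{t'}$ was not biased for it. Since then, $R_j$ has been conditioned only on the event that $j$ responds. By Lemma 8(b), $q_t$ is bad with probability at most $p^{17}\cdot2p^{2-r}=2p^{-2}$.

There are at most $p$ stages, so the total failure probability is $o(1)$. If at most $\gamma kp$ records leak, then at most $12\gamma p$ rows are skipped. Without failure, every other row gets a stage, and there are more than $p/2$ ready stages. Lemma 3 completes the proof. ∎

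### A.3 Proof for Lemma 5

Fix $R$ after Check in a ready stage. The *run without $i$* continues from this point with player $i$ frozen forever, until the budget is used up or no other player has a pending broadcast. We use it only for comparison. It has two properties.

- **(P1)** Its served broadcasts and the final state of the first hub are functions of $\omega_{-i}$.
- **(P2)** It agrees with the free run until the free run first serves $i$. If the free run never serves $i$, both runs have the same output.

For (P1), note that player $i$ delivers nothing, its leaves stay idle, and the deliveries to $i$ come from hubs. Property (P2) follows by induction over `NEXT`: removing the broadcasts of $i$ does not change an answer that is "none" or names another sender.

**Proof 8** Consider the scheduler that follows Algorithm 1 but switches to the free run if stage $\ell$ is ready. It has ratio $\rho$, so the output is correct with probability at least $2/3$. We exclude two events.

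*The address is in a well-known row.* At the end of Clean in stage $\ell$, call a row *heavy* if more than $k/12$ of its records are known. For $\ell=1$, no row is heavy. Let $\ell\ge2$ and suppose that at most $\gamma kp$ records have leaked. Every known record has leaked, lies in a skipped row, or is the record with which a player responded. So at most

$$\gamma kp+12\gamma p\cdot k+k\le14\gamma kp$$

records are known, and at most $168\gamma p$ rows are heavy.

Let $j$ be the frozen player and $t'$ the row in which it responded. Addresses do not influence who responds, and $j$ never responds again. Given $R$, we can therefore write

$$a=\langle v_{j,t'},q_{t'}\rangle+g(s_{j,t'},\omega_{-j})$$

for some function $g$. Fix $\omega_{-j}$, which is independent of $\omega_j$. As in Proof 7, Lemma 8 applies to $X_{j,t'}$, conditioned only on responding. By part (c), row $a$ is heavy with probability at most $2(168\gamma p+1)/p\le0.034$.

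*The model guesses a record.* Now fix $R$ after Check in a ready stage, and let $i\in A_t$. Consider the event that $i\in A_{p+1}$, the record $X_{i,a}$ is currently unknown, the free run never serves $i$, and the output is correct.

Let $a^{(i)}$ be the final address if we remove $i$ from $A_t$, and let $o^{(i)}$ be the output of the run without $i$. Both are functions of $\omega_{-i}$, the latter by (P1). On our event, $a=a^{(i)}$, and by (P2)

$$s_{i,a^{(i)}}=o^{(i)}-\sum_{i'\ne i}s_{i',a^{(i)}}.$$

Given $\omega_{-i}$, this prescribes the part $s$ of one fixed unknown record. No test is possible for that record, so the probability is at most $p^{2r}\cdot p/D=p^{1-r}$. The union over all $i$ has probability $o(1)$.

Combining these bounds with Lemmas 4 and 9, the following hold together with probability at least $2/3-0.01-0.034-o(1)\ge0.6$. The stage is ready, the output is correct, $|A_{p+1}|\ge k/3$, and neither event occurs. Then at least $k/3-k/12=k/4$ players in $A_{p+1}$ have an unknown record in row $a$, and the free run serves all of them. ∎

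### A.4 Proof for Lemma 6

**Proof 9** Fix $R$ after Check in a ready stage $\ell$. For $i\in F$, let $E_i$ be the event that the run without $i$ serves at least $w$ broadcasts. Every round serves at least one broadcast, so the first $w$ of them fall within $w$ rounds. It suffices to show that $E_j$ holds for the newly frozen player $j$ with overall probability at least $1/960$.

Let $N=|S_t\cap F|$ and $N_{-i}=|(S_t\cap F)\setminus\{i\}|$. By (P1), both $E_i$ and $N_{-i}$ depend only on $\omega_{-i}$. They are thus independent of the event $i\in S_t$. With Lemma 8(a),

$$
\Pr[E_j\mid R]=\sum_{i\in F}\Pr[i\in S_t\mid R]\ \mathbb E\Big[\frac{\mathbf 1_{E_i}}{1+N_{-i}}\,\Big|\,R\Big]\ \ge\ \frac1{2p}\,\mathbb E\Big[\frac{\sum_{i\in F}\mathbf 1_{E_i}}{1+N}\,\Big|\,R\Big].
$$

Here $E_j$ counts as false if Freeze fails.

Suppose the stage is expensive. Its free run then serves at least $w$ broadcasts. By (P2), $E_i$ holds for every $i\in F$ that sends none of the first $w$. There are at least $k/4-w\ge k/8$ such players.

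Lemma 8(a) also gives $\mathbb E[1+N\mid R]\le1+2k/p\le3k/p$. By Markov's inequality, the stage is ready with $1+N>30k/p$ with probability at most $0.1$. By Lemma 5, it is expensive with $1+N\le30k/p$ with probability at least $1/2$. Averaging over $R$ gives a probability of at least

$$\frac1{2p}\cdot\frac k8\cdot\frac p{30k}\cdot\frac12=\frac1{960}.\qquad∎$$

## B The Synchronous GNN

### B.1 Proof for Lemma 7

**Proof 10** Every node stores its role and a layer counter. The hub, the players, and the leaves send in three disjoint blocks of coordinates. These blocks are also disjoint from the stored state, so one sum over a node's state and its incoming messages keeps all of them apart. All messages not listed below are zero.

In layer $2t-1$, for $t\le p$, the hub sends $q_t$ and the leaves with index $t$ send their records. Each player thereby sees $q_t$ and $X_{i,t}$, and it keeps one bit for being active. In layer $2t$, the players in $S_t$ send $s_{i,t}$ and $\langle v_{i,t},q_t\rangle$. The hub adds the sum to its query and address modulo $p$.

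The last four layers perform the poll. The hub sends $a$. The players forward it. The leaves with index $a$ send $s_{i,a}$. The players forward these values, and the hub reduces their sum modulo $p$.

All entries are integers of $O(\log n)$ bits, and the number of entries is constant. The update and message functions have finite domains, so ReLU networks (depending on $p$) realize them exactly.

The hub broadcasts $p+1$ times, which costs $k(p+1)=m$. The leaves send $kp+k=m$ messages. Each player broadcasts at most three times, which costs at most $3m$ in total. ∎
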